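# A Short Proof of Asymptotic Normality in Partially Linear Reduced-rank Regression, under Corrected Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that, for i.i.d. data, a $\sqrt T$-consistent solution of the estimating equations of the Partially Linear Reduced-rank Regression (PLRR) model is asymptotically normal. The original theorem needs two corrections. The matrix that it assumes invertible is always singular, so we assume nonsingularity only along the identifiability constraint. Its bandwidth range is also too wide, as two examples show, so we require $Th^{r_2+2}\to\infty$, where $r_2$ is the number of nonlinear indices. We further assume that the covariate has all moments and that the indices have a regular support. Within the original bandwidth range, the corrected condition leaves only $r_2=1$. The same proof covers $r_2\le3$ at larger bandwidths, provided the covariate has a smooth regression on the indices and the kernel is positive at the origin.

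## 1 Introduction

Semiparametric limit theorems are commonly proved by expanding the estimated curve to high accuracy and substituting the expansion into the estimating equations. Chan, Li and Tong (2004), henceforth CLT, follow this route for their main result, Theorem 3.2, on the parametric part of the PLRR model. Their proof uses uniform rates from Masry (1996), a lemma of Li and Chan (2001), an expansion of the fitted curve with error $o_P(T^{-1/2})$, and a projection technique adapted from Carroll et al. (1997). We know of no other proof for this model.

The estimator is a relative of the minimum average variance estimator of Xia et al. (2002). For a scalar response and one index, related limit theorems are given by Xia (2006), Xia and Härdle (2006) and Wang et al. (2010). The last of these assumes a bounded covariate with a Lipschitz regression on the index, and estimates the slope with a second bandwidth.

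Our proof needs neither a uniform rate nor a fine expansion for the fitted curve. It rests on two observations.

1. The local normal equations determine how the residuals respond to a small change of the parameter.
2. At the true parameter, the leading parts of the score are linear in variables that are conditionally independent and centred. The coefficients of these variables therefore need only be consistent.

Centring the covariate at its conditional mean goes back at least to Robinson (1988) and Speckman (1988). Xu et al. (2026) use a conditioning close to ours for a different single-index estimator. Bounding a supremum through a Sobolev inequality is also a standard device; see, for example, Yoshida (2011).

The statement we prove differs from the printed one, whose hypotheses no model satisfies. All the differences are listed after Theorem 3.2, including a regularity condition that we add without proving it necessary.

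Section 2 sets out the estimating equations, and §3 states the limit theorems. Section 4 shows that the original bandwidth range must be narrowed, and §5 concludes. Appendices A and B contain the complete proofs of the limit theorems. Appendix C concerns only the examples.

## 2 The Model and the Estimating Equations

The PLRR model is
$$Y_i=C_0\{D_0X_i+f_0(B_0X_i)\}+\varepsilon_i,\qquad i=1,\dots,T. \tag{1}$$
The pairs $(X_i,\varepsilon_i)\in\mathbb R^n\times\mathbb R^m$ are i.i.d., and $\varepsilon_i$ is independent of $X_i$, with mean zero and covariance $\Sigma$. Write $d=r_2$. The matrices $C$, $D$, $B$ have sizes $m\times r_1$, $r_1\times n$, $d\times n$, and satisfy
$$C=(I,C^{*\top})^\top,\qquad B=(I,B^*),\qquad DB^\top=0 .$$
The vector $\theta$ stacks $\operatorname{vec}B^*$, $\operatorname{vec}C^*$ and $\operatorname{vec}D$. We identify a direction $v$ for $\theta$ with the corresponding increments $(\beta,\gamma,\delta)$ of $(B,C,D)$.

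For a kernel $K$ and a bandwidth $h$, put
$$N=Th^d,\qquad z_{it}=B(X_i-X_t)/h,\qquad p_{it}=(1,z_{it}^\top)^\top,\qquad w_{it}=K(z_{it})/N .$$
For an array $V_{it}$, the local and global averages are
$$\langle V\rangle_t=\sum_i w_{it}V_{it},\qquad [\![V]\!]=T^{-1}\sum_t\langle V\rangle_t .$$
The local line at $t$ is $\ell_{it}=A_tp_{it}$, where $A_t=(a_t,hb_t)$, and its residuals are $e_{it}=Y_i-C(DX_i+\ell_{it})$.

The algorithm of CLT minimizes $[\![\,|e|^2]\!]$ over one block of parameters at a time, holding the weights fixed during each update. The normal equations for $A_t$ are
$$C^\top\langle ep^\top\rangle_t=0 . \tag{2}$$
Define
$$x_{it}=(X_i^\top,p_{it}^\top)^\top,\qquad G_t=C(b_t\beta+\delta)+\gamma D,\qquad \Gamma_t=(G_t,\gamma A_t).$$
The derivative of $-e_{it}$ in the direction $v$ is $\Gamma_tx_{it}-Cb_t\beta X_t$. By (2), the last term contributes nothing to the score. The score $S(\theta)$ is thus given by
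$$v^\top S(\theta)=[\![e^\top\Gamma x]\!]=T^{-1}\sum_t\operatorname{tr}(\Gamma_t^\top W_t),\qquad W_t=\langle ex^\top\rangle_t , \tag{3}$$
with $A_t$ solving (2).

Let $H(\theta)v=\operatorname{vec}(\delta B^\top+D\beta^\top)$ be the derivative of the constraint. A fixed point of the algorithm satisfies
$$S(\hat\theta)+H(\hat\theta)^\top\lambda=0,\qquad \hat D\hat B^\top=0 , \tag{4}$$
for some multiplier $\lambda$. Apart from misprints, these are the equations from which the original proof starts, at its display (C.20).

The multiplier is in fact zero. Take $v=(0,0,L\hat B)$ with $L$ arbitrary. Then $\Gamma_tx_{it}=\hat CL(\hat BX_t+hz_{it})$, so $v^\top S(\hat\theta)=0$ by (2). Meanwhile $H(\hat\theta)v=\operatorname{vec}(L\hat B\hat B^\top)$ ranges over all vectors. Hence $\lambda=0$ and
$$S(\hat\theta)=0. \tag{5}$$

## 3 Asymptotic Properties of the Estimator

Let $U=B_0X$ have density $g$. Put $C_0^+=(C_0^\top C_0)^{-1}C_0^\top$ and $\Pi=C_0C_0^+$, and let
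$$k_2=\int zz^\top K(z)\,dz,\qquad \nu_0=\int K^2(z)\,dz,\qquad \nu_2=\int zz^\top K^2(z)\,dz .$$

### 3.1 The Nonparametric Part

**Condition 1:**

(i) The function $f_0$ has bounded continuous second derivatives.

(ii) The kernel $K$ is a symmetric density with bounded derivative and bounded support.

The first theorem of CLT is the classical limit law for a local linear fit, and it needs no correction. Let $\hat f(u)$ and $\hat f'(u)$ be the intercept and slope of the fit centred at $u$, computed at $\theta_0$.

**Theorem 3.1** *Assume Condition 1, and let $g$ be positive and continuous at $u$. Suppose $h\to0$, $Th^d\to\infty$ and $Th^{d+4}=O(1)$. Then*
$$\sqrt{Th^d}\begin{pmatrix}\hat f(u)-f_0(u)-\frac{h^2}2\int f_0''(u)[z,z]K(z)\,dz\\ h\operatorname{vec}\{\hat f'(u)-f_0'(u)\}\end{pmatrix}$$
*converges to a centred normal law with covariance $g(u)^{-1}\operatorname{diag}(\nu_0,k_2^{-1}\nu_2k_2^{-1})\otimes C_0^+\Sigma C_0^{+\top}$.*

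### 3.2 The Parametric Part

Let $\mu(U)=E(X\mid U)$, $\tilde X=X-\mu(U)$ and $G(u)=C_0\{f_0'(u)\beta+\delta\}+\gamma D_0$. The gradient $\Lambda$ of the regression function in $\theta$, and its centred version $J$, are defined by
$$\Lambda^\top v=G(U)X+\gamma f_0(U),\qquad J=\Lambda^\top-\Pi E(\Lambda^\top\mid U).$$
Thus $E(C_0^\top J\mid U)=0$ and
$$Jv=G(U)\tilde X+(I-\Pi)\gamma\{D_0\mu(U)+f_0(U)\}. \tag{6}$$
With $H=H(\theta_0)$, set
$$Q=E\{g(U)\Lambda J\}=E\{g(U)J^\top J\},\qquad Q_+=Q+H^\top H,\qquad \Psi=\operatorname{Var}\{g(U)J^\top\varepsilon\}.$$
Here $Q$ and $\Psi$ are the matrices of CLT. (The term $\gamma D_0X$ of $\Lambda^\top v$ appears in their proof but is missing from their statement.)

**Condition 2:**

(i) The support $\mathcal D$ of $U$ is compact, and $g$ is positive and continuously differentiable on $\mathcal D$.

(ii) The error $\varepsilon$ has moments of all orders.

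(iii) The matrix $Q_+$ is invertible. Equivalently, $Q$ is positive definite on $\ker H$.

(iv) The covariate $X$ has moments of all orders, and $\mathcal D$ is a finite union of compact convex sets with nonempty interiors. If $d>1$, then $K(0)>0$.

As in CLT, $\sqrt T$-consistency is a hypothesis.

**Theorem 3.2** *Assume Conditions 1 and 2. Let $\hat\theta=\theta_0+O_P(T^{-1/2})$ solve (4) with probability tending to one. Suppose that $Th^{d+2}\to\infty$ and that one of the following holds:*

*(a) $Th^4\to0$;*

*(b) $Th^8\to0$, $Th^{2d}\to\infty$, and $\mu$ extends to a function on $\mathbb R^d$ with bounded second derivatives.*

*Then, with $P=Q_+^{-1}\{I-H^\top(HQ_+^{-1}H^\top)^{-1}HQ_+^{-1}\}$,*
$$\sqrt T(\hat\theta-\theta_0)=\frac P{\sqrt T}\sum_ig(U_i)J_i^\top\varepsilon_i+o_P(1)\ \xrightarrow{D}\ \mathcal N(0,P\Psi P^\top). \tag{7}$$

The following remarks compare this statement with the original.

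1. CLT assume that $Q$ is invertible, which never happens. For $v=(0,0,LB_0)$, formula (6) gives $Jv=C_0LB_0\tilde X=0$, so $Qv=0$. Passing to $Q_+$ is the remedy of Silvey (1959). The vector $Py$ minimizes $\frac12v^\top Qv-v^\top y$ over $\ker H$, which is what the original formula for $P$ expresses when $Q$ is invertible.

2. CLT assume that $Th^4\to0$ and that $Th^d$ grows at least like a positive power of $T$. Case (a) is their range restricted by $Th^{d+2}\to\infty$, and it forces $d=1$. Section 4 shows that the restriction cannot be omitted. Case (b) is an addition that recovers $d=2,3$, for instance with $h=T^{-1/7}$.

3. Condition 2(iv) is not listed by CLT, whose proof takes the local design matrices to be uniformly invertible. We use it to justify that invertibility, to control boundary points and to bound products. We do not claim that it is minimal. Their assumption on the conditional density of $U$ given $Y$ is not needed, and case (a) requires no smoothness of $\mu$.

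4. CLT also remark on mixing data, and on updating $B$ inside and outside the kernel simultaneously. We make no claim about either variant.

## 4 Two Examples with Small Bandwidths

Let $\epsilon_1,\epsilon_2$ be independent Laplace variables with mean zero and unit variance, independent of $X$. Both examples satisfy Conditions 1 and 2, for any kernel allowed there. They also have a bounded conditional density of $U$ given $Y$, as CLT require. Scaling the variables to unit variance would change only constants.

*Example 1.* Let $X$ be uniform on $[-1,1]^d$, let $f_0(u)=\sum_j\sin u_j$, and let
$$Y=(f_0(X)+\epsilon_1,\ \epsilon_1+\epsilon_2)^\top .$$
Here $r_1=1$, the constraints force $B=I$ and $D=0$, and the scalar $C^*$ has true value $0$.

*Example 2.* Let $X=(U,\xi)^\top$, where $U$ is uniform on $[-1,1]$ and $\xi$ is an independent random sign. Let
$$Y=(\sin U+\sigma\epsilon_1,\ \xi+\epsilon_2)^\top .$$
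Here $d=1$, $C=I_2$, $B_0=(1,0)$ and $D_0=\operatorname{diag}(0,1)$.

**Proposition 4.1**

*(i) In Example 1 with $d=1$ and $h=T^{-1/2}$, the least squares estimator is $\sqrt T$-consistent, but its limit law has nonzero mean.*

*(ii) In Example 1 with $d=2$ or $3$, and any bandwidth allowed by CLT, no sequence of solutions of (4) is $\sqrt T$-consistent.*

*(iii) In Example 2 with $h=T^{-1/3}$ and $\sigma>0$ small enough, no sequence of solutions of (4) has the limit law in (7).*

By (i), repairing $Q$ alone leaves a false statement. By (ii), the conclusion can fail throughout the original bandwidth range when $d=2,3$. By (iii), it can fail exactly at our threshold when $d=1$. Similar small-bandwidth effects are studied by Cattaneo et al. (2014) and Cattaneo and Jansson (2018).

## 5 Conclusion

Under the corrected conditions, the limit law follows from the local normal equations and conditional moment bounds. The conditioning uses the independence of the errors from the entire covariate sample. A covariate containing lagged responses would therefore require a further argument.

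## A Some Bounds for Local Averages

We use three textbook inequalities.

- *Bernstein.* For independent centred variables bounded by $b$, with total variance $s^2$, we have $\Pr(|\sum\xi_i|>y)\le2\exp\{-y^2/(2s^2+2by/3)\}$.
- *Marcinkiewicz–Zygmund* (Chow and Teicher, 1997, §10.3). For independent centred variables and $k\ge2$, we have $E|\sum\xi_i|^k\lesssim E(\sum|\xi_i|^2)^{k/2}$.
- *Morrey* (Evans, 2010, §5.6.2). For a Lipschitz function $F$ on a ball $\mathcal B\subset\mathbb R^q$ centred at $0$, and $k>q$, we have $\sup_{\mathcal B}|F-F(0)|^k\lesssim\int_{\mathcal B}|\nabla F|^k$.

The constants implied by $\lesssim$ never depend on $T$.

From now on, sample quantities without a hat are evaluated at $\theta_0$, and those with a hat at $\hat\theta$. In this appendix we assume Conditions 1 and 2, $h\to0$ and $N/\log T\to\infty$. After rescaling $h$, we may suppose that $K$ is supported in the unit ball. Write $i\sim t$ if $|U_i-U_t|\le2h$, and let $\mathcal U=\sigma(U_1,\dots,U_T)$.

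**The design.** Let $\varphi$ be bounded with bounded support. Bernstein's inequality given $U_t$, followed by a union bound, yields
$$\max_t\Big|N^{-1}\sum_i\varphi(z_{it})-\int\varphi(z)g(U_t+hz)\,dz\Big|=O_P\big(\sqrt{\log T/N}\big). \tag{A.1}$$

The matrices $\int pp^\top K(z)g(u+hz)\,dz$ are positive definite, uniformly in $u\in\mathcal D$ and small $h$. Indeed, when $d=1$ the set $\{z:u+hz\in\mathcal D\}$ contains $[0,1]$ or $[-1,0]$. When $d>1$ it contains, by convexity, a ball of fixed radius on which $K\ge K(0)/2$. So for some $\kappa>0$, with probability tending to one,
$$M_t:=\langle pp^\top\rangle_t\ge\kappa I,\qquad \kappa N\le\#\{i:i\sim t\}\le N/\kappa\qquad\text{for all }t.$$
We work on this event, which belongs to $\mathcal U$.

**Orders of magnitude.** Write $V_{it}=O_*(a)$ if
$$(TN)^{-1}\sum_t\sum_{i\sim t}|V_{it}|^k=O_P(a^k)\qquad\text{for every }k\ge1,$$
and define $o_*(a)$ in the same way. For an array with one index, the left side is comparable to $T^{-1}\sum_t|V_t|^k$. Identically distributed variables with all moments are therefore $O_*(1)$.

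Orders multiply, by the Cauchy–Schwarz inequality. They are preserved by averaging over neighbours in either index, by Jensen's inequality. In particular, $V=O_*(a)$ implies $\langle V\rangle_t=O_*(a)$ and $[\![V]\!]=O_P(a)$.

If $\psi(U)$ has all moments, then
$$\sum_tw_{it}=g(U_i)+o_*(1),\qquad \psi(U_i)-\psi(U_t)=o_*(1). \tag{A.2}$$
The first relation follows from (A.1), since a vanishing fraction of the $U_i$ lie within $h$ of $\partial\mathcal D$. For the second, set $\psi=0$ off $\mathcal D$. Then $\psi\in L^k(\mathbb R^d)$, because $g$ is bounded below on $\mathcal D$. The expectation of the defining sum is
$$\lesssim\sup_{|y|\le2h}\int|\psi(u+y)-\psi(u)|^k\,du,$$
which tends to zero by continuity of translation in $L^k$.

**Lemma A.1** *Let $\xi_1,\dots,\xi_T$ have moments of every order, bounded uniformly in $i$ and $T$. Suppose that they are independent and centred given a $\sigma$-field $\mathcal F\supseteq\mathcal U$. Let $c_{it}$, $c'_{it}$ and $c_i$ be $\mathcal F$-measurable and $O_*(1)$.*

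*(i) We have $\langle c\xi\rangle_t=O_*(N^{-1/2})$ and $[\![c\xi]\!]=O_P(T^{-1/2})$.*

*(ii) If $c_{it}=c_i+o_*(1)$, then $[\![c\xi]\!]=T^{-1}\sum_ig(U_i)c_i\xi_i+o_P(T^{-1/2})$.*

*(iii) The average $R=T^{-1}\sum_t\langle c\xi\rangle_t^\top\langle c'\xi\rangle_t$ satisfies $R-E(R\mid\mathcal F)=O_P\{(TN)^{-1/2}\}$.*

*Proof.* For $k\ge2$, the Marcinkiewicz–Zygmund and Jensen inequalities give
$$E\Big(\Big|N^{-1}\sum_{i\sim t}c_{it}\xi_i\Big|^k\,\Big|\,\mathcal F\Big)\lesssim N^{-k/2-1}\sum_{i\sim t}|c_{it}|^kE(|\xi_i|^k\mid\mathcal F). \tag{A.3}$$
Apply this with coefficients $K(z_{it})c_{it}$, average over $t$, and use Markov's inequality given $\mathcal F$. This proves the first claim of (i).

Next, $[\![c\xi]\!]=T^{-1}\sum_i(\sum_tw_{it}c_{it})\xi_i$. The inner sum is $O_*(1)$, and in (ii) it equals $g(U_i)c_i+o_*(1)$. Chebyshev's inequality given $\mathcal F$ yields the rest of (i), and also (ii).

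In (iii), the summands $R_t$ and $R_{t'}$ are conditionally independent unless $t\sim t'$. Hence
$$\operatorname{Var}(R\mid\mathcal F)\lesssim NT^{-2}\sum_tE(R_t^2\mid\mathcal F)=O_P\{(TN)^{-1}\},$$
by the Cauchy–Schwarz inequality and (A.3) with $k=4$. ∎

**Lemma A.2** *Let $h\ge T^{-1/3}$ and $\hat B-B_0=O_P(\varrho)$, where $\varrho\le T^{-1/2}$. Put $\eta=\varrho/h$. With probability tending to one, $\hat w_{it}=0$ unless $i\sim t$, and $\hat M_t\ge\kappa I/2$ for all $t$. Moreover,*
$$N(\hat w_{it}\hat x_{it}-w_{it}x_{it})=O_*(\eta),\qquad \sum_i\varepsilon_i(\hat w_{it}\hat x_{it}-w_{it}x_{it})^\top=O_*(\eta N^{-1/2}).$$

*Proof.* We have $\eta\le T^{-1/6}$ and $\max_i|X_i|=o_P(T^{1/6})$. So $\max_{i,t}|\hat z_{it}-z_{it}|=o_P(1)$, which gives the claims about $\hat w_{it}$ and $\hat M_t$.

Write $B=B_0+\varrho s$. By tightness, we may restrict $s$ to a fixed ball $\mathcal B$. Both $K(z)$ and $zK(z)$ are Lipschitz. Hence $K(z_{it})x_{it}$ is Lipschitz in $s$, with constant
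$$L_{it}\lesssim\eta(1+|X_i|)\,|X_i-X_t|=O_*(\eta).$$
This proves the first bound.

For the second, let $F_t(s)=N^{-1}\sum_{i\sim t}\varepsilon_iK(z_{it})x_{it}^\top$, evaluated at $B_0+\varrho s$. Let $\mathcal F=\sigma(X_1,\dots,X_T)$. Apply Morrey's inequality, and then apply (A.3) to $\nabla F_t(s)$ for each fixed $s$. For all large $k$,
$$E\Big(\sup_{\mathcal B}|F_t-F_t(0)|^k\,\Big|\,\mathcal F\Big)\lesssim N^{-k/2-1}\sum_{i\sim t}L_{it}^k .$$
Averaging over $t$ finishes the proof. ∎

## B Proofs of Theorems 3.1 and 3.2

Let $\rho_{it}=f_0(U_i)-f_0(U_t)-hf_0'(U_t)z_{it}$, which is $O(h^2)$ for $i\sim t$. Solving (2) at $\theta_0$ gives $A_t=\bar A_t+A_t^\varepsilon$, where
$$\bar A_t=(f_0(U_t),hf_0'(U_t))+\langle\rho p^\top\rangle_tM_t^{-1},\qquad A_t^\varepsilon=C_0^+\langle\varepsilon p^\top\rangle_tM_t^{-1}. \tag{B.1}$$

**Proof of Theorem 3.1.** Formula (B.1) also holds with centre $u$ in place of $U_t$. By Chebyshev's inequality, $N^{-1}\sum_i\varphi(z_i)\to g(u)\int\varphi$ in probability for every bounded $\varphi$ with bounded support. Thus $M\to g(u)\operatorname{diag}(1,k_2)$.

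On the support of the weights, $\rho_i=\frac12h^2f_0''(u)[z_i,z_i]+o(h^2)$ uniformly. By the symmetry of $K$, the term $\langle\rho p^\top\rangle M^{-1}$ equals the stated bias up to $o_P(h^2)=o_P(N^{-1/2})$.

Given $\mathcal U$, the vector $\sqrt N\operatorname{vec}\langle\varepsilon p^\top\rangle=N^{-1/2}\sum_iK(z_i)p_i\otimes\varepsilon_i$ is a weighted sum of i.i.d. errors, with weights uniformly $O(N^{-1/2})$. Its covariance tends to $g(u)\operatorname{diag}(\nu_0,\nu_2)\otimes\Sigma$. Lindeberg's theorem completes the proof. ∎

**Proof of Theorem 3.2.** Put $\tau=\hat\theta-\theta_0$ and $\alpha=h^2+N^{-1/2}$. In both cases $\alpha=o(h)$ and $N^{-1}=o(T^{-1/2})$, and Lemma A.2 applies with $\eta=T^{-1/2}/h$. By (B.1) and Lemma A.1(i), applied given the $X_i$,
$$\ell_{it}-f_0(U_i),\quad e_{it}-\varepsilon_i,\quad h\{b_t-f_0'(U_i)\},\quad W_t\qquad\text{are all }O_*(\alpha). \tag{B.2}$$

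*Step 1: From $\hat\theta$ to $\theta_0$.* The definition of the residuals gives the identity
$$\hat e_{it}-e_{it}=-(\hat C-C_0)(D_0X_i+\ell_{it})-\hat C\{(\hat D-D_0)X_i+b_t(\hat B-B_0)(X_i-X_t)+(\hat A_t-A_t)\hat p_{it}\}.$$
By (B.2), the right side equals
$$-\Lambda_i^\top\tau+\hat Cb_t(\hat B-B_0)X_t-\hat C(\hat A_t-A_t)\hat p_{it}+o_*(T^{-1/2}).$$
By (A.2), $\Lambda_i^\top=J_i+\hat CC_0^+E(\Lambda_t^\top\mid U_t)+o_*(1)$. Any term of the form $\hat C$ times a vector free of $i$ can be absorbed into the local intercept. Therefore
$$\hat e_{it}=e_{it}-J_i\tau-\hat C\Delta_t\hat p_{it}+o_*(T^{-1/2}),$$
where $\Delta_t$ differs from $\hat A_t-A_t$ only in its first column, and there by $O_*(T^{-1/2})$.

Multiply by $\hat w_{it}\hat x_{it}^\top$ and sum over $i$. In the terms containing $e_{it}=\varepsilon_i+O_*(\alpha)$ and $J_i\tau$, Lemma A.2 lets us replace $\hat w\hat x$ by $wx$. The cost is $O_*(\eta\alpha)=o_*(T^{-1/2})$. Thus
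$$\hat W_t=W_t-\langle J\tau x^\top\rangle_t-\hat C\Delta_t\sum_i\hat w_{it}\hat p_{it}\hat x_{it}^\top+o_*(T^{-1/2}). \tag{B.3}$$

Now premultiply the last $d+1$ columns of (B.3) by $\hat C^\top$.

- The left side vanishes, by (2) at $\hat\theta$.
- The first term on the right becomes $(\hat C-C_0)^\top\langle ep^\top\rangle_t=o_*(T^{-1/2})$, by (2) at $\theta_0$.
- The second term is $o_*(T^{-1/2})$. This follows from Lemma A.1(i) applied to the columns of $C_0^\top J_i$, which are centred given $\mathcal U$.

What remains is $\hat C^\top\hat C\Delta_t\hat M_t=o_*(T^{-1/2})$, so $\Delta_t=o_*(T^{-1/2})$. Consequently
$$\hat W_t-W_t=-\langle J\tau x^\top\rangle_t+o_*(T^{-1/2}),\qquad \hat W_t=O_*(\alpha),\qquad \hat\Gamma_t-\Gamma_t=o_*(T^{-1/2}/h).$$
The product of the last two quantities is $o_*(T^{-1/2})$. So (3) gives
$$v^\top\{S(\hat\theta)-S(\theta_0)\}=-[\![(\Gamma x)^\top J]\!]\,\tau+o_P(T^{-1/2}). \tag{B.4}$$
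Finally, $\Gamma_tx_{it}=\Lambda_i^\top v+o_*(1)$ by (B.2). By (A.2) and the law of large numbers,
$$S(\hat\theta)=S(\theta_0)-Q\tau+o_P(T^{-1/2}). \tag{B.5}$$

*Step 2: The score at $\theta_0$.* Write $X_i=\tilde X_i+\mu_i$, where $\mu_i=\mu(U_i)$. We have $(I-\Pi)e_{it}=(I-\Pi)\varepsilon_i$ and $\Pi\langle ep^\top\rangle_t=0$. Hence
$$v^\top S(\theta_0)=\underbrace{[\![e^\top G\tilde X]\!]}_{S_1}+\underbrace{[\![\varepsilon^\top(I-\Pi)\gamma(D_0\mu+\ell)]\!]}_{S_2}+\underbrace{[\![e^\top\Pi G\mu]\!]}_{S_3}.$$

For $S_1$, condition on all the $U_i$ and all the $\varepsilon_i$. By (B.1), this fixes the coefficients $e_{it}^\top G_t=\varepsilon_i^\top G(U_i)+o_*(1)$. The $\tilde X_i$ remain independent and centred, so Lemma A.1(ii) applies.

For $S_2$, split $\ell_{it}=\bar A_tp_{it}+A_t^\varepsilon p_{it}$. The second part contributes $O_P(N^{-1})$, since $A_t^\varepsilon$ and $\langle p\varepsilon^\top\rangle_t$ are both $O_*(N^{-1/2})$. The first part is $\mathcal U$-measurable and equals $f_0(U_i)+o_*(1)$, so Lemma A.1(ii) applies given $\mathcal U$.

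Adding the two results and using (6), we get
$$S_1+S_2=T^{-1}\sum_ig(U_i)\,\varepsilon_i^\top J_iv+o_P(T^{-1/2}). \tag{B.6}$$

*Step 3: The term $S_3$ is $o_P(T^{-1/2})$.* For fixed $t$, let $V_{it}^\perp=V_{it}-\langle Vp^\top\rangle_tM_t^{-1}p_{it}$ be the residual of $V$ from its local line. Under $\langle\cdot\rangle_t$, both $\Pi e$ and $\mu^\perp$ are orthogonal to $p$. Also $\mu-\mu^\perp$ and $e-\varepsilon-C_0\rho$ are linear in $p$. Therefore
$$S_3=[\![(\varepsilon+C_0\rho)^\top\Pi G\mu^\perp]\!].$$

In case (b), $\mu^\perp=O_*(h^2)$. Lemma A.1(i) then gives $S_3=O_P(h^2N^{-1/2}+h^4)=o_P(T^{-1/2})$.

In case (a), $d=1$, and $\mu_{it}^\perp=(\mu_i-\mu_t)^\perp=o_*(1)$ by (A.2). The term containing $\rho$ is $O_P(h^2)=o_P(T^{-1/2})$. Put $\omega_{it}=(0,1)M_t^{-1}p_{it}$. By (B.1),
$$G_t=\bar G_t+h^{-1}\Pi\langle\omega\varepsilon\rangle_t\,\beta ,$$
where $\bar G_t$ is bounded and $\mathcal U$-measurable. The contribution of $\bar G_t$ is $o_P(T^{-1/2})$, by Lemma A.1(ii) with $c_i=0$. This leaves $R/h$, where
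$$R=T^{-1}\sum_t\langle\omega\varepsilon\rangle_t^\top\,\Pi\,\langle(\beta\mu^\perp)\varepsilon\rangle_t .$$
Since $Nh^2\to\infty$, Lemma A.1(iii) shows that $R/h$ is within $o_P(T^{-1/2})$ of
$$\frac{E(R\mid\mathcal U)}h=\frac{\operatorname{tr}(\Pi\Sigma)}{Nh}[\![K(z)\,\omega\,\beta\mu^\perp]\!]=\frac{\operatorname{tr}(\Pi\Sigma)}{Nh}\cdot\frac1T\sum_i\pi_i\,\beta\mu_i ,$$
where $\pi_i=\sum_tw_{it}\{K(z)\omega\}_{it}^\perp$. The second equality holds because $V\mapsto V^\perp$ is an orthogonal projection.

The $\pi_i$ are bounded, and only a fraction $O_P(h)$ of the $U_i$ lie within $2h$ of $\partial\mathcal D$. For the other $i$ we use (A.1), whose error is here $O_P(h^{1/2})$, and the Lipschitz continuity of $g$. Uniformly over these $i$, and over $t$ with $w_{it}\ne0$,
$$M_t=g(U_i)\operatorname{diag}(1,k_2)+O_P(h^{1/2}),\qquad \langle K(z)pp^\top\rangle_t=g(U_i)\operatorname{diag}(\nu_0,\nu_2)+O_P(h^{1/2}).$$
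It follows that
$$\{K(z)\omega\}_{it}^\perp=\frac{z_{it}\{K(z_{it})-\nu_2/k_2\}}{k_2\,g(U_i)}+O_P(h^{1/2}).$$
The leading term is odd in $z_{it}$. So (A.1), with $i$ and $t$ exchanged, gives $\pi_i=O_P(h^{1/2})$ uniformly over these $i$. Altogether $T^{-1}\sum_i\pi_i^2=O_P(h)$. By the Cauchy–Schwarz inequality and $Th^3\to\infty$,
$$E(R\mid\mathcal U)/h=O_P(T^{-1}h^{-3/2})=o_P(T^{-1/2}).$$

*Step 4: The constraint.* Expanding $\hat D\hat B^\top=0=D_0B_0^\top$ gives $H\tau=O_P(T^{-1})$. Combining this with (5), (B.5), (B.6) and Step 3, we obtain
$$Q_+\tau=T^{-1}\sum_ig(U_i)J_i^\top\varepsilon_i+o_P(T^{-1/2}).$$
The argument leading to (5) shows that $H$ has full row rank, so $P$ is well defined. Moreover,
$$PQ_+\tau=\tau-Q_+^{-1}H^\top(HQ_+^{-1}H^\top)^{-1}H\tau=\tau+O_P(T^{-1}).$$
The central limit theorem now gives (7). ∎

## C Proof of Proposition 4.1

**Parts (i) and (ii).** Let $\Omega=T^{-1}\sum_t\langle Yp^\top\rangle_tM_t^{-1}\langle pY^\top\rangle_t$. After minimization over the $A_t$, the criterion is a constant minus $C^\top\Omega C/C^\top C$. Equation (5) is its stationarity condition, namely
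$$(1-\hat C^{*2})\,\Omega_{12}=\hat C^*(\Omega_{11}-\Omega_{22}). \tag{C.1}$$
Here $\Omega_{11}\to E\{g(X)f_0^2(X)\}>0$ and $\Omega_{22}\to0$ in probability. The entry $\Omega_{12}$ is the term $S_2$ of Step 2 with $\gamma=(0,1)^\top$. Retaining its quadratic part $R$, we have
$$\Omega_{12}=T^{-1}\sum_ig(X_i)f_0(X_i)\varepsilon_{i2}+R+o_P(T^{-1/2}),\qquad R=T^{-1}\sum_t\langle p\varepsilon_1\rangle_t^\top M_t^{-1}\langle p\varepsilon_2\rangle_t .$$
Since $\Sigma_{12}=1$, Lemma A.1(iii) and (A.1) give
$$NR=[\![K(z)p^\top M^{-1}p]\!]+o_P(1)=\nu_0+\operatorname{tr}(k_2^{-1}\nu_2)+o_P(1).$$

In (i), $N=\sqrt T$, so $\sqrt T\,\Omega_{12}$ has a normal limit with positive mean. The minimizer is the leading eigenvector of $\Omega$, so $\hat C^*\to0$ in probability. The claim follows from (C.1).

In (ii), $Th^4\to0$ implies $N=o(\sqrt T)$, so $\sqrt T\,\Omega_{12}\to\infty$ in probability. By (C.1), this excludes $\hat C^*=O_P(T^{-1/2})$.

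**Part (iii).** Here
$$Jv=\xi\,(\beta^*\cos U+\delta_{12},\ \delta_{22})^\top,\qquad Hv=(\delta_{11},\ \delta_{21}+\beta^*)^\top ,$$
where $\beta=(0,\beta^*)$. By the description of $P$ in Remark 1, every coordinate of the limit in (7) other than that of $D_{22}$ has variance $O(\sigma^2)$.

Suppose that solutions with this limit law exist for arbitrarily small $\sigma$. Let $\sigma=\sigma_T\to0$ slowly enough through such values. We then obtain solutions with $\hat D_{22}-1=O_P(T^{-1/2})$ and with every other coordinate of $\tau$ equal to $o_P(T^{-1/2})$. The bounds of Appendix A still hold, because the error moments remain bounded.

Now $\alpha\asymp h$, so (B.2) gives only $b_t=O_*(1)$. The derivation of (B.4) needed $\alpha=o(h)$, rather than $\alpha=O(h)$, in two places. One was the term $\{b_t-f_0'(U_i)\}(\hat B-B_0)$, and the other was the cost $O_*(\eta\alpha)$. Both are still $o_*(T^{-1/2})$, since we may now take $\varrho=o(T^{-1/2})$. So (B.4) remains valid.

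Take $v$ in the direction of $B^*$, so that $\Gamma_tx_{it}=b_t\xi_i$. The main term of (B.4) is then $-(\hat D_{22}-1)[\![b_{t2}]\!]+o_P(T^{-1/2})$. Since $b_{t2}=h^{-1}\langle\omega\epsilon_2\rangle_t$, Lemma A.1(i) gives $[\![b_{t2}]\!]=O_P(T^{-1/2}/h)=o_P(1)$. Hence (5) forces
$$v^\top S(\theta_0)=T^{-1}\sum_ic_i\xi_i=o_P(T^{-1/2}), \tag{C.2}$$
where
$$c_i=\sum_tw_{it}e_{it}^\top b_t=\epsilon_{i2}\zeta_i+o_*(1),\qquad \zeta_i=\sum_tw_{it}b_{t2}.$$

We show that (C.2) is impossible. Write $\zeta_i=\sum_{j\sim i}\lambda_{ij}\epsilon_{j2}$, where the $\lambda_{ij}=O\{(Nh)^{-1}\}$ are $\mathcal U$-measurable. Local lines reproduce linear functions, so
$$\sum_j\lambda_{ij}(U_j-U_i)=\sum_tw_{it}\ge\kappa .$$
Since $Nh^2=1$, the bound on $\lambda_{ij}$ and the Cauchy–Schwarz inequality place $\sum_j\lambda_{ij}^2$ between two positive constants. Given $\mathcal U$, the average $T^{-1}\sum_i\epsilon_{i2}^2\zeta_i^2$ thus has mean bounded away from zero and bounded second moment. So neither it nor $T^{-1}\sum_ic_i^2$ tends to zero in probability.

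The signs $\xi_i$ are independent of the $c_i$. Given the $c_i$, the variable $Z=(\sum_ic_i\xi_i)^2$ satisfies $EZ=\sum_ic_i^2$ and $EZ^2\le3(EZ)^2$. The Paley–Zygmund inequality gives
$$\Pr(Z\ge EZ/2)\ge(EZ)^2/(4EZ^2)\ge1/12 .$$
This contradicts (C.2). ∎

## References

Carroll, R. J., Fan, J., Gijbels, I. and Wand, M. P. (1997). Generalized partially linear single-index models. *J. Amer. Statist. Assoc.* 92, 477–489.

Cattaneo, M. D., Crump, R. K. and Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. *Econometric Theory* 30, 176–200.

Cattaneo, M. D. and Jansson, M. (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. *Econometrica* 86, 955–995.

Chan, K.-S., Li, M.-C. and Tong, H. (2004). Partially linear reduced-rank regression. Technical report, University of Iowa.

Chow, Y. S. and Teicher, H. (1997). *Probability Theory*, 3rd ed. Springer.

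Evans, L. C. (2010). *Partial Differential Equations*, 2nd ed. American Mathematical Society.

Li, M.-C. and Chan, K.-S. (2001). Semiparametric reduced-rank regression. Technical report, University of Iowa.

Masry, E. (1996). Multivariate local polynomial regression for time series: uniform strong consistency and rates. *J. Time Ser. Anal.* 17, 571–599.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56, 931–954.

Silvey, S. D. (1959). The Lagrangian multiplier test. *Ann. Math. Statist.* 30, 389–407.

Speckman, P. (1988). Kernel smoothing in partial linear models. *J. Roy. Statist. Soc. B* 50, 413–436.

Wang, J.-L., Xue, L., Zhu, L. and Chong, Y. S. (2010). Estimation for a partial-linear single-index model. *Ann. Statist.* 38, 246–274.

Xia, Y. (2006). Asymptotic distributions for two estimators of the single-index model. *Econometric Theory* 22, 1112–1137.

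Xia, Y. and Härdle, W. (2006). Semi-parametric estimation of partially linear single-index models. *J. Multivariate Anal.* 97, 1162–1184.

Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *J. Roy. Statist. Soc. B* 64, 363–410.

Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Ann. Inst. Statist. Math.* 63, 431–479.
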